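\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

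\title{Overspecified Mixture Discriminant Analysis Is Efficient:\\ Escaping Components, Exact Excess Risk,\\ and the Price of Bounded Centres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture Discriminant Analysis (MDA) is often run with more Gaussian subclasses than the data contain. We show that, for the maximum likelihood fit, this costs nothing to first order. Let the classes be arbitrary finite Gaussian mixtures with a common unknown covariance, and fit any fixed number of additional components, with all parameters free. Then the spare components move to infinity, away from the decision boundary. The remaining parameters agree up to $o_P(n^{-1/2})$ with the estimate of an oracle who knows the number of subclasses. Under a generic condition on the Bayes boundary, the excess classification error is $O_P(1/n)$ and has exactly the oracle's limit law. For Gaussian classes this is Efron's chi-square law for linear discriminant analysis. The same holds for every EM run that comes within $\frac15\log\log n$ of the maximal log-likelihood, after $O(\log\log\log n)$ further steps. The freedom of the centres is essential: if they are confined to a fixed compact set, as is customary in the theory of mixtures, the limiting excess risk is strictly larger.
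\end{abstract}

\section{Introduction}

The performance of Fisher's (1936) linear discriminant analysis (LDA) is known precisely. Take two equally likely classes with distributions $\mathcal N(\pm\bmu,\I)$ in $\R^d$, so that the Bayes risk is $\Phi(-\|\bmu\|)$. If the class probabilities, the means and the common covariance are estimated from $n$ observations, then by Efron (1975)
\begin{equation}
n\big(\Err[\hat h_{\rm LDA}]-\Phi(-\|\bmu\|)\big)\ \Rightarrow\ \frac{(1+\|\bmu\|^2)\,\phi(\|\bmu\|)}{2\|\bmu\|}\,\chi^2_d. \label{eq:efron}
\end{equation}
Efron used this law to measure what a more flexible method, logistic regression, loses when its flexibility is not needed.

Real classes tend to split into subpopulations, and Mixture Discriminant Analysis (Hastie and Tibshirani, 1996) accordingly models each class by a Gaussian mixture. Since the number of subpopulations is rarely known, one commonly fits too many components. This is called \emph{overspecification}. Bolatov et al.\ (2025) studied its effect when each class is a single Gaussian and is fitted by two symmetrically placed components with fixed unequal weights. They bounded the excess error of the EM output by a multiple of $n^{-1/2}$. In their experiments, unneeded components seemed to do no harm at all.

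This raises Efron's question for MDA: how much is lost by not knowing the number of subclasses? A bound of order $n^{-1/2}$ cannot answer it, because the benchmark \eqref{eq:efron} lives on the scale $1/n$. The theory of overfitted mixtures suggests a real loss. On a compact parameter set the spare components fit noise, and they perturb the density by as much as the estimation error itself.

We prove that the loss is zero. Our result covers MDA with all weights, centres and the common covariance learned, true classes that are themselves mixtures, and any fixed dimension and number of spare components. No penalty, pruning or model selection is involved.

The reason is that the centres in MDA are not bounded in advance. A spare component can gain about $\frac d2\log\log n$ in log-likelihood by fitting a fluctuation in the tails of the sample. It gains markedly less near the bulk of the data or near the decision boundary, because there are fewer places there to choose from. Maximum likelihood therefore sends every spare component to a place where it does not affect the error rate. We also prove that efficiency is lost when a compactness constraint closes this route.

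\paragraph{Notation.} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The closed ball of radius $R$ about $\x$ is $B(\x,R)$, and $B(R):=B(\mathbf 0,R)$. The density of $\mathcal N(\mathbf 0,\bS)$ is $\phi_{\bS}$, with $\phi:=\phi_\I$, and $\Phi$ is the standard normal distribution function. Integrals of functions on $\R^d\times\{\pm1\}$ include the sum over the label. The open unit disc in $\mathbb C$ is $\mathbb D$, and $\Rightarrow$ is convergence in distribution. Positive constants $c,C$ may change from line to line. They may depend on the true distribution and on other quantities held fixed, but never on $n$, which is taken large. Throughout,
$$r:=\sqrt{\log n}.$$

\section{Related Work}

The closest results on overspecified MDA are those of Bolatov et al.\ (2025) and of Legg et al.\ (2025), who treat equal weights. Both concern one Gaussian per class and give excess error $O(n^{-1/2})$. The convergence of EM when several Gaussians are fitted to one is analysed by Dwivedi et al.\ (2020), Xu et al.\ (2024) and Assylbekov et al.\ (2025). For regular models, the second-order expansion of the error rate goes back to Efron (1975); see Setoudehtazang and McLachlan (2026) for a recent version written as an integral over the Bayes boundary.

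Statistical theory for overfitted mixtures is usually set on a compact parameter space. It gives rates of $n^{-1/4}$ or slower for the mixing measure (Chen, 1995; Ho and Nguyen, 2016; Heinrich and Kahn, 2018). The likelihood ratio converges to a functional of a Gaussian process (Liu and Shao, 2003). Le et al.\ (2026) derive weak limits of the overspecified estimator in strongly identifiable families, in which split atoms and atoms of vanishing weight both contribute. Our Theorem~\ref{thm:compact} belongs to this line of work. Spare components can be removed by a penalty (Keribin, 2000) or emptied by a prior (Rousseau and Mengersen, 2011); here the likelihood alone disposes of them.

Hartigan (1985) discovered that the likelihood ratio diverges when a centre is unbounded. For the model $(1-p)\mathcal N(0,1)+p\,\mathcal N(\theta,1)$, the rate $\log\log n$ and the limit law were found by Bickel and Chernoff (1993) and Liu and Shao (2004). The maximum is reached at large $|\theta|$, which deprives the test of local power (Hall and Stewart, 2005; Aza\"is et al., 2006). This is the prototype of our mechanism, and Lemma~\ref{lem:gain} adapts Hartigan's argument. These papers study the value of the maximum. We study the fitted parameters and the classifier, and we know of no earlier proof that either is efficient.

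Two of our tools are borrowed. The use of resolution of singularities in Lemma~\ref{lem:resolution} follows Watanabe (2009). Bounding fractional moments of the likelihood ratio shell by shell is the method of Ibragimov and Has'minskii (1981), which we combine with an extension to complex parameters.

\section{Main results}

Let $\Z_i=(\X_i,Y_i)$, $i\le n$, be independent with density
$$
g_*(\x,y)=\sum_{j=1}^{k_*}w_j\,\phi_{\bS_*}(\x-\ba_j)\,\ind\{y=y_j\}
$$
on $\R^d\times\{\pm1\}$. The weights $w_j$ are positive, the centres $\ba_j$ are distinct, and both labels occur among the $y_j$. We fit the family $\cG$ of densities
\begin{equation}
g=\sum_{j=1}^k b_j,\qquad b_j(\x,y)=\pi_j\,\phi_{\bS}(\x-\bth_j)\,\ind\{y=y_j\}, \label{eq:model}
\end{equation}
where $(\pi_j)$ is any probability vector, $\bth_j\in\R^d$ and $\bS\succ0$. There are $s:=k-k_*\ge1$ \emph{spare} components, and their labels are fixed arbitrarily.

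For a function $u$ on $\R^d\times\{\pm1\}$, put $\Delta u:=u(\cdot,+1)-u(\cdot,-1)$. The classifier $h_g$ predicts $+1$ where $\Delta g>0$ and $-1$ elsewhere. Its error is $\Err[h_g]:=\Pr[h_g(\X)\ne Y]$, and its excess error is $\cE(g):=\Err[h_g]-\Err[h_{g_*}]$.

We normalise the log-likelihood as $\Lambda_n(g):=\sum_i\log(g/g_*)(\Z_i)$. With $\gamma_{ij}:=b_j(\Z_i)/g(\Z_i)$, one EM step produces
\begin{equation}
\pi_j'=\frac1n\sum_i\gamma_{ij},\qquad \bth_j'=\frac1{n\pi_j'}\sum_i\gamma_{ij}\X_i,\qquad \bS'=\frac1n\sum_{i,j}\gamma_{ij}(\X_i-\bth_j')(\X_i-\bth_j')^\top. \label{eq:em}
\end{equation}
A component of weight zero is given centre $\mathbf 0$. We call $g\in\cG$ \emph{near-maximal} if
\begin{equation}
\Lambda_n(g)\ge\sup_{\cG}\Lambda_n-\tfrac15\log\log n. \label{eq:start}
\end{equation}

Our benchmark is the \emph{oracle} $\tilde g$, the maximum likelihood estimate (MLE) in the model with only the first $k_*$ components. Its parameter vector is $\tilde\bet$, with components ordered to match the true vector $\bet_*$. The partial derivatives of $g_*$ in the weights, the centres and the covariance are linearly independent, because a sum of polynomials times Gaussians with distinct centres vanishes only if each polynomial does. So the oracle model is regular (Redner and Walker, 1984). Let $\cS$ be its tangent space, that is, the space of derivatives of its densities at $\bet_*$, with the inner product $\langle u,v\rangle_*:=\int uv/g_*$. Then $\sqrt n(\tilde g-g_*)$ converges in distribution to a standard Gaussian vector $U$ in $\cS$.

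The first theorem says that the overspecified fit reproduces the oracle. For an EM run $g_0,g_1,\dots$, let $\bet_t$ consist of the first $k_*$ weights of $g_t$ rescaled to sum to one, its first $k_*$ centres, and its covariance.

\begin{theorem}\label{thm:param}
There is $\kappa\in(0,1)$ such that the following holds with probability tending to one. For every EM run with a near-maximal start $g_0$, the components can be permuted within classes so that for all $t\ge1$
$$
\min_{j>k_*}\|\bth_{j,t}\|\ge c(\log n)^{1/4},\qquad
\sqrt n\Big(\|\bet_t-\tilde\bet\|+\sum_{j>k_*}\pi_{j,t}\Big)\le C\kappa^t\sqrt{\log\log n}+Ce^{-c\sqrt{\log n}}.
$$
An MLE over $\cG$ exists, and each MLE satisfies these bounds without the term containing $\kappa^t$.
\end{theorem}

In particular, the overspecified MLE of the true weights, centres and covariance is asymptotically normal and attains the information bound of the correctly specified model. The proof applies unchanged when there is only one label, that is, to ordinary Gaussian mixtures with an unknown common covariance.

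For classification, write $f_\pm:=g_*(\cdot,\pm1)$, $D:=f_+-f_-$ and $\ell:=\log(f_+/f_-)$. The Bayes boundary is $\Gamma:=\{\ell=0\}$. We assume that the log-odds cross zero transversally:
\begin{equation}
\inf_{\x}\big(|\ell(\x)|+\|\nabla\ell(\x)\|\big)>0. \tag{T}\label{eq:T}
\end{equation}
This holds whenever the centres of the two classes have disjoint convex hulls. For any centres in general position, it holds for almost every value of $\Pr[Y=+1]$ (Appendix~\ref{app:T}). With $\sigma$ the surface measure, define the quadratic form
$$
\cR(v):=\frac12\int_\Gamma\frac{(\Delta v)^2}{\|\nabla D\|}\,d\sigma .
$$

\begin{theorem}\label{thm:risk}
Assume \eqref{eq:T}. Let $\hat g$ be an MLE over $\cG$, or the result of $T\ge C\log\log\log n$ EM steps from a near-maximal start. Then
$$
\Err[h_{\hat g}]-\Err[h_{\tilde g}]=o_P(1/n)\qquad\text{and}\qquad n\,\cE(\hat g)\Rightarrow\cR(U).
$$
\end{theorem}

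The limit does not depend on the number of spare components. For the data model of Bolatov et al.\ (2025) it is explicit.

\begin{corollary}\label{cor:lda}
Let the classes be equally likely with distributions $\mathcal N(\pm\bmu,\I)$, $\bmu\neq\mathbf 0$. Then MDA with any fixed number of components per class, fitted as in Theorem~\ref{thm:risk}, satisfies \eqref{eq:efron} with the same constant as LDA.
\end{corollary}

One might expect that keeping the centres in a bounded region could only help. The opposite is true.

\begin{theorem}\label{thm:compact}
Assume \eqref{eq:T} and $\Gamma\ne\emptyset$. Let $\Theta$ be a compact set with all $\ba_j$ in its interior, and let $\check g$ maximise the likelihood over the members of $\cG$ with centres in $\Theta$. Then $n\,\cE(\check g)$ is tight, and each of its subsequential limit laws has mean strictly greater than $\E\cR(U)$.
\end{theorem}

We do not claim that EM reaches the level \eqref{eq:start} from an arbitrary start. For fixed $k$ and $d$, however, a grid search finds a near-maximal start in time polynomial in $n$. Indeed, restrict the log-weights, the centres, $\bS$ and $\bS^{-1}$ to size at most $3\log n$. By Lemma~\ref{lem:local} below, this loses $o(1)$ in log-likelihood, since weights under $n^{-2}$ can be raised to that value. In these coordinates $\Lambda_n$ is $n(\log n)^C$-Lipschitz, so mesh $n^{-2}$ suffices.

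The proofs rest on a count. Each fitted centre lies in one of $O(r^d)$ unit cubes. Once the cubes are specified, the maximal log-likelihood ratio exceeds $x$ with probability at most $Ce^{-\lambda x}$, for any $\lambda<1$ and \emph{uniformly in the cubes} (Theorem~\ref{thm:cell}). On the other hand, $s$ spare components can gain almost $sd\log r$ (Lemma~\ref{lem:gain}). A near-maximal fit therefore cannot have a spare centre in a prescribed set of $O(r^{d-1/2})$ cubes. One such set contains both the bulk of the data and a wide neighbourhood of the Bayes boundary.

Section~\ref{sec:location} carries out this count. Section~\ref{sec:proofs} shows that components outside that set are harmless and proves the results above. Auxiliary proofs are in Appendix~\ref{app}. EM is affine equivariant, so from now on $\bS_*=\I$.

\section{Location of the Spare Components}\label{sec:location}

\subsection{Population-Level Analysis}

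Let $q(t):=\min(t^2,t)$. For a complex function $u$ on $\R^d\times\{\pm1\}$, define
$$
\rho(u)^2:=\int g_*\,q(|u|/g_*)=\int\min\big(|u|^2/g_*,\,|u|\big).
$$
The functional $\rho$ is monotone in $|u|$. It satisfies the triangle inequality because $\sqrt q$ is increasing and subadditive. Moreover, for $t\geq0$,
\begin{equation}
\rho(tu)^2\le\max(t,t^2)\rho(u)^2,\qquad \rho(u)^2\le\|u\|_1\le\rho(u)+\rho(u)^2. \label{eq:rho}
\end{equation}
In particular $\|g-g_*\|_1\le3\rho(g-g_*)$ for every density $g$.

A \emph{$\delta$-chart} is a family of continuous functions $G_\zeta(\x,y)$, indexed by $\zeta\in\mathbb D^p$ with $p\le C$, that is holomorphic in $\zeta$ for each $(\x,y)$ and has an envelope $W\ge\sup_\zeta|G_\zeta|$ with $\rho(W)\le C\delta$. It \emph{covers} $u$ if $u=G_\zeta$ for some $\zeta$ with $\|\zeta\|_\infty\le\frac12$. A sum of boundedly many $\delta$-charts in separate variables is a $\delta$-chart. We shall cover the differences $g-g_*$ by such charts.

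\paragraph{Components with bounded centres.}
Let $\cH$ be the Hilbert space of functions $v$ such that $e^{3\|\x\|^2/8}v(\x,y)$ belongs to the Sobolev space $W^{d,2}(\R^d)$ for both $y$. Its elements are continuous. Sobolev embedding and $g_*(\x,y)=\phi(\x)e^{O(1+\|\x\|)}$ give
\begin{equation}
|v(\x,y)|\le C\|v\|_\cH\,e^{-3\|\x\|^2/8},\qquad \max\big(\rho(v),\|v\|_1\big)\le\|v\|_*\le C\|v\|_\cH. \label{eq:sobolev}
\end{equation}
Let $\cV_R\subset\cH$ be the set of functions $v=\sum_{j\le k}b_j-g_*$, with $b_j$ as in \eqref{eq:model}, $\pi_j\in[0,1]$, $\bth_j\in B(R)$ and $\|\bS-\I\|\le\frac14$. Here the weights need not sum to one.

\begin{lemma}\label{lem:resolution}
Fix $R$.
\begin{enumerate}
\item There are finitely many bounded holomorphic maps $\psi_l$ from $\mathbb D^p$ to the complexification of $\cH$ such that every $v\in\cV_R$ equals $\pm\|v\|_\cH\,\psi_l(\zeta)$ for some $l$ and some $\|\zeta\|_\infty\le\frac12$.
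\item Bounded subsets of the cone $\{tv:t\ge0,\ v\in\cV_R\}$ are relatively compact in $\cH$. There is $M$ such that $\|v\|_\cH\le C\int_{\|\x\|\le M}|v|$ on this cone.
\item For $v\in\cV_R$ we have $\|\bS-\I\|\le C\|v\|_\cH^{c}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:resolution}. By part 1 and \eqref{eq:sobolev}, the families $2\delta\zeta_0\psi_l(\zeta)$, $\zeta_0\in\mathbb D$, are $\delta$-charts. Together they cover $\{v\in\cV_R:\|v\|_\cH\le\delta\}$.

\paragraph{Separating inner and outer components.}
The next lemma shows that distant components cannot cancel the error made by the others.

\begin{lemma}\label{lem:split}
Let $R_0:=1+\max_j\|\ba_j\|$. There is $R$ such that every $g\in\cG$ with $\|\bS-\I\|\le\frac14$ has a decomposition
$$
g-g_*=v+\sum_{j\in J}b_j,\qquad v\in\cV_R,\qquad \|v\|_\cH+\sum_{j\in J}\rho(b_j)\le C\rho(g-g_*).
$$
The set $J$ contains every $j$ with $\|\bth_j\|>R$ and no $j$ with $\|\bth_j\|\le R_0$.
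\end{lemma}

\begin{proof}
Given $R_i$, let $M_i,C_i$ be the constants of Lemma~\ref{lem:resolution} part 2 for $\cV_{R_i}$. For a small $\epsilon_i\in(0,1)$, choose $R_{i+1}>R_i$ so that a component with centre outside $B(R_{i+1})$ has at most a fraction $\epsilon_i$ of its mass in $B(M_i)$. Put $R:=R_{k+1}$.

One of the $k+1$ annuli $\{R_i<\|\bth\|\le R_{i+1}\}$ contains no centre of $g$. Let $J$ index the centres beyond it, and put $b:=\sum_{j\in J}b_j$. Then $v:=g-g_*-b\in\cV_{R_i}$, and
$$
C_i^{-1}\|v\|_\cH\le\|g-g_*\|_1+\epsilon_i\|b\|_1\le2\|g-g_*\|_1+\epsilon_i\|v\|_1 .
$$
By \eqref{eq:sobolev}, the last term can be absorbed on the left if $\epsilon_i$ is small. This bounds $\|v\|_\cH$. Finally, $\rho(b_j)\le\rho(b)\le\rho(g-g_*)+\rho(v)$.
\end{proof}

\paragraph{A single component.}
We use the following fact. Suppose that $\nu$ is a positive probability density on $\R^d$ with mode $\x_0$, and that $\log\nu(\x)+\|\x\|^2/2$ is concave. Then
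\begin{equation}
\text{under $\nu$, the variable $\|\x-\x_0\|^2$ is stochastically at most $\chi^2_d$.} \label{eq:dom}
\end{equation}
Indeed, $\log\nu(\x)+\|\x-\x_0\|^2/2$ is concave and has nonpositive directional derivatives at $\x_0$. It is therefore nonincreasing along rays from $\x_0$, so the law of $\|\x-\x_0\|^2$ has a nonincreasing density with respect to the $\chi^2_d$ law.

A function carried by a single label will be regarded as a function of $\x$.

\begin{lemma}\label{lem:single}
Fix a label $y$, a point $\bth^0\in B(2r)$ and $\delta>0$. Let $\beta$ be the positive multiple of $\phi(\x-\bth^0)$, carried by the label $y$, for which $\rho(\beta)=\delta$. Put $\nu:=\delta^{-2}\min(\beta^2/g_*,\beta)$.
\begin{enumerate}
\item The density $\nu$ satisfies \eqref{eq:dom}, and its mode is $\x_0=t\bth^0+O(1)$ for some $t\in[1,2]$.
\item One $\delta$-chart covers all components $b$ with label $y$, $\|\bth-\bth^0\|\le\sqrt d$, $\|\bS^{-1}-\I\|\le r^{-2}$ and $\rho(b)\le\delta$. If in addition $\bth=\bth^0$, then $b\le C\beta$ on $B(3r)$.
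\end{enumerate}
The constants do not depend on $\bth^0$ or $\delta$.
\end{lemma}

\begin{proof}
The function $F(\x):=\log g_*(\x,y)+\|\x\|^2/2$ is convex and has bounded gradient. For some numbers $c',c''$,
$$
\log\nu(\x)+\|\x\|^2/2=\min\big(c'+2\x^\top\bth^0-F(\x),\ c''+\x^\top\bth^0\big).
$$
This function is concave, and $\x_0$ is a supergradient of it at $\x_0$. So $\x_0$ is a convex combination of $2\bth^0-\nabla F(\x_0)$ and $\bth^0$, which proves part 1.

Expanding the quadratic $\log(b/\beta)$ about $\x_0$ gives, for some $\alpha\geq0$,
\begin{equation}
b(\x)=\alpha\,\beta(\x)\exp\big(\bu^\top(\x-\x_0)+r^{-2}(\x-\x_0)^\top\mathbf A(\x-\x_0)\big). \label{eq:chart}
\end{equation}
Here $\mathbf A=\frac{r^2}2(\I-\bS^{-1})$ and $\bu=\bth-\bth^0+(\I-\bS^{-1})(\x_0-\bth)=\bth-\bth^0+O(1/r)$ are bounded. To bound $\alpha$, note that $B(\x_0,\sqrt{2d})$ has $\nu$-mass at least $\frac12$ by \eqref{eq:dom}, and that $b\ge c\alpha\beta$ on this ball. If $c\alpha\ge1$, then $\delta^2\ge\rho(b)^2\ge c\alpha\delta^2/2$. Hence $\alpha\le C$.

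Now let $\alpha$ and the entries of $\bu$ and $\mathbf A$ range over complex discs whose radii are twice these bounds. For large $n$, the right side of \eqref{eq:chart} is at most $W:=C\beta e^{\|\x-\x_0\|^2/8}$ in modulus. By \eqref{eq:dom},
$$\rho(W)^2\le C\delta^2\int e^{\|\x-\x_0\|^2/4}\nu\le C\delta^2 .$$
This is the required chart. If $\bth=\bth^0$, then $\bu=O(1/r)$, and the exponent in \eqref{eq:chart} is bounded on $B(3r)$.
\end{proof}

\subsection{Finite-Sample Analysis}

For a complex integrable function $u$, define
$$
L_n(u):=e^{-n\int u}\prod_{i=1}^n\Big(1+\frac{u(\Z_i)}{g_*(\Z_i)}\Big).
$$
If $g$ is a density, then $L_n(g-g_*)=e^{\Lambda_n(g)}$. The following bound is proved in Appendix~\ref{app:moment}.

\begin{lemma}\label{lem:moment}
Fix $\lambda\in(0,1)$. For every density $g$ and every complex integrable $u$,
$$
\E|L_n(u)|^\lambda\le\exp\big(-cn\rho(g-g_*)^2+Cn\rho(g_*+u-g)^2\big).
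$$
\end{lemma}

Tile $\R^d$ by unit cubes. Given cubes $Q_1,\dots,Q_k$, the corresponding \emph{cell} is the set of $g\in\cG$ with $\bth_j\in Q_j\cap B(2r)$ for all $j$ and $\|\bS^{-1}-\I\|\le r^{-2}$.

\begin{theorem}\label{thm:cell}
Fix $\lambda\in(0,1)$. There are $c,C>0$ such that, for all large $n$ and every cell $\mathcal Q$,
$$
\E\sup_{g\in\mathcal Q}\exp\big(\lambda\Lambda_n(g)+cn\rho(g-g_*)^2\big)\le C .
$$
\end{theorem}

\begin{proof}
For an integer $m\ge1$, let $\mathcal Q_m$ be the set of $g\in\mathcal Q$ with $m-1\le\sqrt n\rho(g-g_*)<m$. Put $\delta:=Cm/\sqrt n$. Decompose $g-g_*$ by Lemma~\ref{lem:split}; there are at most $2^k$ possibilities for $J$. Cover $v$ by Lemma~\ref{lem:resolution} and each $b_j$, $j\in J$, by Lemma~\ref{lem:single}. Thus $\mathcal Q_m-g_*$ is covered by at most $C$ $\delta$-charts.

Fix one of them, $G$, with envelope $W$, and let $\epsilon:=1/(8m^2)$. Among the points with $\|\zeta\|_\infty\le\frac12$ and $g_*+G_\zeta\in\mathcal Q_m$, choose a maximal $\epsilon$-separated set for the norm $\|\cdot\|_\infty$. It is deterministic and has at most $Cm^{4p}$ elements. Let $\zeta^0$ be one of them, and let $P$ be the polydisc of radius $2\epsilon$ about $\zeta^0$.

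On $P$ we have $\|\zeta\|_\infty\le\frac34$. Cauchy's estimate gives $|G_\zeta-G_{\zeta^0}|\le C\epsilon W$ there, so \eqref{eq:rho} yields $\rho(G_\zeta-G_{\zeta^0})^2\le C\epsilon\delta^2\le C/n$. Lemma~\ref{lem:moment} with $g=g_*+G_{\zeta^0}$ then gives
$$
\E|L_n(G_\zeta)|^\lambda\le Ce^{-c_1(m-1)^2}\qquad(\zeta\in P).
$$
The function $\zeta\mapsto L_n(G_\zeta)$ is holomorphic, so $|L_n(G_\zeta)|^\lambda$ is subharmonic in each variable. The sub-mean-value inequality on polydiscs of radius $\epsilon$ shows that
$$
\sup_{\|\zeta-\zeta^0\|_\infty\le\epsilon}|L_n(G_\zeta)|^\lambda\le\frac{4^p}{\vol P}\int_P|L_n(G_\zeta)|^\lambda\,d\zeta .
$$
Take expectations, and sum over $\zeta^0$ and over the charts. This gives
$$\E\sup_{g\in\mathcal Q_m}e^{\lambda\Lambda_n(g)}\le Cm^{C}e^{-c_1(m-1)^2}.$$
Multiplying by $e^{c_1m^2/2}$ and summing over $m$ proves the theorem with $c=c_1/2$.
\end{proof}

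Two more lemmas are needed. The first shows that all relevant fits lie in cells, and the second bounds the maximal likelihood from below. They are proved in Appendices~\ref{app:local} and~\ref{app:gain}. For a constant $K$, let $\Omega_n$ be the set of $g\in\cG$ with all centres in $B(2r)$ and $K^{-1}\I\preceq\bS\preceq K\I$. The \emph{mixing measure} of $g$ puts mass $\pi_j$ at $(\bth_j,y_j)$.

\begin{lemma}\label{lem:local}
For every sufficiently large $K$, the following hold with probability tending to one.
\begin{enumerate}
\item All $\X_i$ lie in $B(2r)$, and every output of an EM step lies in $\Omega_n$. An MLE exists, and every MLE is a fixed point of EM.
\item Every $g\in\Omega_n$ with $\Lambda_n(g)\ge0$ satisfies $\|\bS^{-1}-\I\|\le r^{-2}$. Its mixing measure is within $o(1)$ of that of $g_*$ in the Prokhorov metric, uniformly in $g$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gain}
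For every $\epsilon>0$, we have $\sup_\cG\Lambda_n\ge(sd-\epsilon)\log r$ with probability tending to one.
\end{lemma}

The region that the spare components avoid is
$$
\mathcal A_n:=B(\sqrt r)\ \cup\bigcup_{i,j\le k_*:\ y_i\ne y_j}\big\{\bth:\ |(\ba_i-\ba_j)^\top\bth|\le\sqrt r\big\}.
$$
Its intersection with $B(2r)$ meets $O(r^{d-1/2})$ unit cubes. For a constant $C_0$, put $\delta_n:=C_0\sqrt{(\log r)/n}$. Call a component $b$ \emph{remote} if
$$
\bth\in B(2r)\setminus\mathcal A_n,\qquad\|\bS^{-1}-\I\|\le r^{-2},\qquad\rho(b)\le\delta_n .
$$
By \eqref{eq:rho}, a remote component has weight at most $2\delta_n$. Consequently
\begin{equation}
b\le C\delta_ne^{-cr}\quad\text{on }B(\sqrt r/2). \label{eq:bulk}
\end{equation}

\begin{theorem}\label{thm:remote}
If $C_0$ is large enough, then with probability tending to one every near-maximal $g\in\Omega_n$ has the following form, after a permutation within classes. The components $b_j$, $j>k_*$, are remote. The first $k_*$ weights and centres and the covariance are within $C\delta_n$ of their true values.
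\end{theorem}

\begin{proof}
Since $\frac15\log\log n=0.4\log r$, Lemma~\ref{lem:gain} lets us assume that every near-maximal $g$ satisfies
\begin{equation}
\Lambda_n(g)\ge(sd-0.45)\log r>0. \label{eq:level}
\end{equation}
By Lemma~\ref{lem:local}, after a permutation we have $\bth_j=\ba_j+o(1)$ for $j\le k_*$, and $g$ belongs to one of $O(r^{sd})$ deterministic cells. Only $O(r^{sd-1/2})$ of these cells allow a spare centre in $\mathcal A_n$. By Theorem~\ref{thm:cell} and Markov's inequality, the probability that one of them contains a density satisfying \eqref{eq:level} is at most
$$Cr^{\,sd-1/2-\lambda(sd-0.45)}.$$
This tends to zero if $\lambda$ is close enough to one.

In the same way, the probability that one of the $O(r^{sd})$ cells contains a density with $\Lambda_n(g)\ge0$ and $n\rho(g-g_*)^2>C_1\log r$ is at most $Cr^{sd-cC_1}$. This tends to zero for large $C_1$.

Outside these two events, apply Lemma~\ref{lem:split}. The set $J$ is exactly $\{j>k_*\}$. For large $C_0$ we get $\rho(b_j)\le\delta_n$ for $j\in J$, so these components are remote, and also $\|\sum_{j\le k_*}b_j-g_*\|_\cH\le\delta_n$. The parameters of the last sum are within $o(1)$ of the truth by Lemma~\ref{lem:local}. The sum is a smooth $\cH$-valued function of them, with injective differential at the truth. Hence they are within $C\delta_n$ of it.
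\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

We first expand the excess error. A remote component may have $\rho(b)^2$ of order $(\log\log n)/n$, which is larger than the risk we want to compute. It is harmless because of where it lies.

\begin{lemma}\label{lem:risk}
Assume \eqref{eq:T}. Then $\cR$ is continuous on $\cH$. Let $g_n=g_*+n^{-1/2}v_n+\sum_jb_{n,j}$, where $v_n\to v$ in $\cH$ and the sum consists of at most $s$ remote components. Then $n\,\cE(g_n)\to\cR(v)$.
\end{lemma}

\begin{proof}
We have $\cE(g)=\int|D|\,\ind\{h_g\ne h_{g_*}\}$ and $|D|\ge c\max(f_+,f_-)\min(1,|\ell|)$. The gradient and Hessian of $\ell$ are bounded. By \eqref{eq:T}, any unit cube $Q$ therefore splits into boundedly many subcubes, on each of which either $|\ell|\ge c$ or one partial derivative of $\ell$ has modulus at least $c$. It follows that
\begin{equation}
\vol\{\x\in Q:\ \min(1,|\ell(\x)|)\le t\}\le C\min(t,1)\qquad(t>0). \label{eq:vol}
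\end{equation}
If $h_{g_n}(\x)\ne h_{g_*}(\x)$, then one of the following holds at $\x$:
\begin{enumerate}
\item[(a)] $|D|\le2n^{-1/2}|\Delta v_n|$;
\item[(b)] $|D|\le2s\,b$ and $y\ell\le0$ for one of the remote components $b$, where $y$ is its label.
\end{enumerate}

\emph{Step 1: case (b) contributes $o(1/n)$.} By symmetry take $y=+1$. The complement of $B(2r)$ has probability $o(1/n)$ and can be ignored. Let $\bth$ be the centre of $b$, and take $\beta,\nu,\x_0$ from Lemma~\ref{lem:single} with $\bth^0=\bth$ and $\delta=\delta_n$. It suffices to integrate $|D|$ over
$$A:=\{\x\in B(2r):\ |D|\le C\beta,\ \ell\le0\}.$$
The function $\ell$ is Lipschitz, and
\begin{equation}
\ell(\x)=\max_{j\le k_*:\,y_j=+1}\ba_j^\top\x-\max_{j\le k_*:\,y_j=-1}\ba_j^\top\x+O(1). \label{eq:tropical}
\end{equation}
Since $\bth\notin\mathcal A_n$ and $\x_0=t\bth+O(1)$ with $t\ge1$, we have $|\ell|\ge\sqrt r/2$ on a ball $B':=B(\x_0,c\sqrt r)$.

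Cover $A\setminus B'$ by disjoint cubes $Q'$ of side $1/r$ that meet it. On each of them, $\beta$ and $f_+$ vary by bounded factors. On $A$ we have $\min(1,|\ell|)\le C\beta/f_+$, so \eqref{eq:vol} gives
$$
\int_{A\cap Q'}|D|\le C\sup_{Q'}\big[\beta\min(\beta/f_+,1)\big]\le Cr^d\delta_n^2\int_{Q'}\nu .
$$
By \eqref{eq:dom}, the sum over these cubes is at most $Cr^d\delta_n^2e^{-cr}=o(1/n)$.

On $A\cap B'$ we have $f_-/2\le|D|\le f_-$. So it remains to bound $\int_Sf_-$, where
$$S:=\{\ell\le-\sqrt r/2,\ f_-\le C\beta\}.$$
Consider a line in the direction $\bth/\|\bth\|$ that meets $S$, with arc-length coordinate $\tau$. Along it, the derivatives of $\log(\beta/f_\pm)$ equal $\|\bth\|+O(1)$, and so lie in $[\|\bth\|/2,2\|\bth\|]$. In particular $S$ has a first point $\tau_1$ on the line. Let $\beta^*$ be the maximum of $\beta$ on $[\tau_1,\infty)$, attained at $\tau^*$. Then
$$
\int_{\tau_1}^\infty f_-\,d\tau\le C\beta^*\int_{\tau_1}^\infty e^{-\|\bth\|(\tau-\tau_1)/2}\,d\tau\le\frac{C\beta^*}{\|\bth\|}.
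$$
At $\tau_1$ we have $\log(\beta/f_+)\ge\sqrt r/4$. Put $h:=\sqrt r/(8\|\bth\|)\le1$. For $\tau\ge\tau_1-h$ we then have $\beta\ge f_+$, that is, $\delta_n^2\nu=\beta$. The function $\log\beta$ has second derivative $-1$ and a nonpositive first derivative at $\tau^*$. Hence $\beta\ge e^{-1/2}\beta^*$ on $[\tau^*-h,\tau^*]$, and
$$
\delta_n^2\int\nu\,d\tau\ge\frac{c\sqrt r\,\beta^*}{\|\bth\|}.
$$
Compare the last two displays and integrate over all parallel lines. This gives $\int_Sf_-\le C\delta_n^2/\sqrt r=o(1/n)$.

\emph{Step 2: case (a) is concentrated on compact sets.} By \eqref{eq:vol}, for a unit cube $Q$ and $t>0$,
$$\int_Q|D|\,\ind\{|D|\le t\}\le Ct^2/\inf_Qf_+ .$$
Together with \eqref{eq:sobolev}, this shows that a cube centred at $\x$ contributes to case (a) at most $Cn^{-1}\|v_n\|_\cH^2e^{-\|\x\|^2/4+C\|\x\|}$. These bounds are summable over the cubes.

\emph{Step 3: the limit on compact sets.} By \eqref{eq:bulk}, $\sqrt n(\Delta g_n-D)\to\Delta v$ locally uniformly. Let $\varphi$ be continuous with compact support. On its support, the two classifiers can differ only where $D=O(n^{-1/2})$. Near $\Gamma$ we may use $D$ as a local coordinate, because $\nabla D=f_+\nabla\ell\ne0$ on $\Gamma$. After the substitution $D=t/\sqrt n$, the indicator of disagreement converges almost everywhere to the indicator that $t$ lies between $0$ and $-\Delta v$. By dominated convergence,
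$$
n\int\varphi\,|D|\,\ind\{h_{g_n}\ne h_{g_*}\}\ \longrightarrow\ \int_\Gamma\frac{\varphi}{\|\nabla D\|}\int_0^{|\Delta v|}t\,dt\,d\sigma .
$$
Steps 1 and 2 allow us to let $\varphi$ increase to $1$, which gives $n\,\cE(g_n)\to\cR(v)$. Step 2 also gives $\cR(v)\le C\|v\|_\cH^2$, so the quadratic form $\cR$ is continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}

\begin{proof}
EM does not decrease the likelihood. So, on the events of Lemma~\ref{lem:local} and Theorem~\ref{thm:remote}, each $g_t$ with $t\ge1$ lies in $\Omega_n$, is near-maximal, and has the form described in Theorem~\ref{thm:remote}. We show that an EM step from such a density is almost a step of the oracle's EM.

Let $W_n$ be the pointwise supremum of all remote components. It is deterministic. Applying Lemma~\ref{lem:single} once for each cube and label gives $\rho(W_n)\le Cr^d\delta_n$. Use \eqref{eq:bulk} inside $B(\sqrt r/2)$. Outside it, use the Cauchy--Schwarz inequality and $\min(1,t)^2\le q(t)$. This gives
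$$
\E\min\Big(1,\frac{W_n}{g_*}(\Z_1)\Big)\le Cr^{d/2}\delta_ne^{-cr}+\rho(W_n)\Pr\big[\|\X\|>\sqrt r/2\big]^{1/2}\le n^{-1/2}e^{-c'r}.
$$
For a density $g$ as in Theorem~\ref{thm:remote}, we have $\sum_{j\le k_*}b_j\ge g_*/2$ on $B(2r)$, because $r^2\delta_n\to0$. Hence the total responsibility $\omega_i:=\sum_{j>k_*}\gamma_{ij}$ of the spare components is at most $2s\min(1,W_n/g_*)(\Z_i)$. By Markov's inequality, with probability tending to one,
\begin{equation}
\frac1n\sum_i\omega_i\le n^{-1/2}e^{-cr}\qquad\text{for all such $g$ simultaneously.} \label{eq:omega}
\end{equation}
The left side is the total spare weight after the next step.

Let $M_n$ be the EM operator of the oracle model. For $j\le k_*$, the responsibility $\gamma_{ij}$ under $g_t$ is $1-\omega_i$ times the oracle's responsibility at $\bet_t$. The data and the centres lie in $B(2r)$, the first $k_*$ weights are bounded below, and $\bS'=\frac1n\sum_i\X_i\X_i^\top-\sum_j\pi_j'\bth_j'\bth_j'^\top$. So \eqref{eq:em} and \eqref{eq:omega} give
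\begin{equation}
\|\bet_{t+1}-M_n(\bet_t)\|\le Cr^2n^{-1/2}e^{-cr}. \label{eq:perturb}
\end{equation}

The oracle's responsibilities and their parameter derivatives grow at most polynomially in $\x$. By the uniform law of large numbers, $M_n$ converges in $C^1$ near $\bet_*$ to the population EM operator. The Jacobian of that operator at $\bet_*$ is $\I-\mathbf J_c^{-1}\mathbf J$, where $\mathbf J$ and $\mathbf J_c$ are the Fisher information matrices of the observed and the complete data (Dempster et al., 1977). Since $0\prec\mathbf J\preceq\mathbf J_c$, the Jacobian is a strict contraction in the norm defined by $\mathbf J_c$.

Thus, with probability tending to one, $M_n$ is $\kappa$-Lipschitz in that norm on a fixed ball about $\bet_*$, for some $\kappa<1$. The oracle estimate $\tilde\bet$ is a fixed point of $M_n$, and it lies within $\delta_n$ of $\bet_*$. By \eqref{eq:perturb}, the first $k_*$ centres of $g_{t+1}$ stay close to the true ones, so the permutation chosen at $t=1$ serves for all $t$. At $t=1$, both $\|\bet_1-\tilde\bet\|$ and the total spare weight are at most $C\delta_n$. Iterating \eqref{eq:perturb} and using \eqref{eq:omega} gives the second bound of the theorem. The first holds because remote centres lie outside $B(\sqrt r)$. The run started at an MLE is constant, so for it we may let $t\to\infty$.
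\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk} and Corollary~\ref{cor:lda}}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Choose the constant in the bound on $T$ so that $\kappa^T\sqrt{\log\log n}\to0$. By the delta method, $\tilde v_n:=\sqrt n(\tilde g-g_*)\Rightarrow U$ in $\cH$. By Theorems~\ref{thm:param} and~\ref{thm:remote}, with probability tending to one,
$$
\hat g=g_*+n^{-1/2}v_n+\sum_{j>k_*}b_j,
$$
where the $b_j$ are remote and $\|v_n-\tilde v_n\|_\cH=o(1)$. Lemma~\ref{lem:risk} holds for arbitrary convergent sequences. Its conclusion is therefore uniform over the remote components and over all $v_n$ within $o(1)$ of a given compact set. Since $\tilde v_n$ is tight, both $n\,\cE(\hat g)$ and $n\,\cE(\tilde g)$ equal $\cR(\tilde v_n)+o_P(1)$. Finally, $\cR(\tilde v_n)\Rightarrow\cR(U)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lda}]
Here $\ell(\x)=2\bmu^\top\x$, so \eqref{eq:T} holds. The oracle is LDA. The claim follows from Theorem~\ref{thm:risk} and \eqref{eq:efron}.
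\end{proof}

\subsection{Proof of Theorem~\ref{thm:compact}}

\begin{proof}
\emph{Step 1: tightness.} An EM step that updates only $\bS$ respects the constraint. By the proof of Lemma~\ref{lem:local}, its output lies in $\Omega_n$ if $K$ is large. Hence, with probability tending to one, $\check g$ exists and lies in $\Omega_n$. As $\Lambda_n(\check g)\ge0$, it lies in one of boundedly many cells. Theorem~\ref{thm:cell} gives $\rho(\check g-g_*)=O_P(n^{-1/2})$. Take $R$ with $\Theta\subset B(R)$, and let $\mathcal C$ be the closure of the cone in Lemma~\ref{lem:resolution} part 2. By that lemma, $\check v_n:=\sqrt n(\check g-g_*)$ is tight in $\cH$. By Lemma~\ref{lem:risk},
$$n\,\cE(\check g)=\cR(\check v_n)+o_P(1).$$

\emph{Step 2: the limit problem.} Let $\cH_0:=\{v\in\cH:\int v=0\}$ and $\mathbb G_n(v):=n^{-1/2}\sum_i(v/g_*)(\Z_i)$. By \eqref{eq:sobolev}, the norm of the functional $v\mapsto(v/g_*)(\Z_1)$ has a finite third moment. The central limit theorem in Hilbert space gives $\mathbb G_n\Rightarrow\mathbb G$ in the dual of $\cH_0$, where $\mathbb G$ is centred Gaussian with covariance $\langle\cdot,\cdot\rangle_*$. Taylor's formula and the law of large numbers for Hilbert--Schmidt operators give
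$$
\Lambda_n(g_*+n^{-1/2}v)=\mathbb G_n(v)-\tfrac12\|v\|_*^2+o_P(1),
$$
uniformly on bounded subsets of $\cH_0$.

Let $\cT_n\subset\mathcal C$ be the set of all $\sqrt n(g-g_*)$, where $g\in\cG$ has centres in $\Theta$ and $\|\bS-\I\|\le\frac14$. Any subsequence has a further subsequence along which $(\check v_n,\mathbb G_n)\Rightarrow(\check v,\mathbb G)$ and, by separability, $\cT_n$ converges to a closed set $\cT\subset\mathcal C$ in the sense of Kuratowski. This means that $\cT$ contains all cluster points of sequences $v_n\in\cT_n$, and that each point of $\cT$ is the limit of such a sequence. Comparing $\check v_n$ with sequences that converge to a countable dense subset of $\cT$ shows that, almost surely,
\begin{equation}
\check v\in\arg\max_{v\in\cT}\big(\mathbb G(v)-\tfrac12\|v\|_*^2\big). \label{eq:argmax}
\end{equation}

\emph{Step 3: $\cT+\cS=\cT$.} Let $\sqrt n(g_n-g_*)\in\cT_n$ converge to $v$. As in the proof of Lemma~\ref{lem:local}, the covariance and the mixing measure of $g_n$ converge to the true ones. Let $u\in\cS$ be the derivative in the direction $(\dot w_j,\dot\ba_j,\dot\bS)$, where $\sum_j\dot w_j=0$.

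For each $j\le k_*$, take the components of $g_n$ with label $y_j$ and centre in a small fixed ball about $\ba_j$. Multiply their weights by $1+n^{-1/2}\dot w_j/w_j$, and shift their centres by $n^{-1/2}\dot\ba_j$. Then add $n^{-1/2}\dot\bS$ to the covariance, and renormalise the weights by a factor $1+o(n^{-1/2})$. The new density satisfies the constraint and equals $g_n+n^{-1/2}(u+o(1))$ in $\cH$. So $v+u\in\cT$.

It follows that $\cT=\cS+\cT^\perp$, where $\cT^\perp$ consists of the elements of $\cT$ that are $\langle\cdot,\cdot\rangle_*$-orthogonal to $\cS$. The problem \eqref{eq:argmax} splits accordingly, and $\check v=U+V$. Here $U$ is a standard Gaussian vector in $\cS$, determined by $\mathbb G|_\cS$, and $V$ maximises the criterion over $\cT^\perp$.

A Gaussian process with continuous paths on a $\sigma$-compact metric space, all of whose increments between distinct points have nonzero variance, almost surely has at most one maximiser (Kim and Pollard, 1990, Lemma~2.6). So $V$ is a function of $\mathbb G|_{\cT^\perp}$ and is independent of $U$. Conditioning on $V$ gives
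$$
\E\cR(\check v)=\E\cR(U)+\E\cR(V).
$$

\emph{Step 4: $\E\cR(V)>0$.} Let $y$ be the label of a spare component, and let $\varphi_{\bth}$ be $\phi(\x-\bth)$ carried by that label. For $\bth\in\Theta$, the function $\varphi_{\bth}-g_*$ lies in every $\cT_n$. Its part $v_{\bth}$ orthogonal to $\cS$ therefore lies in $\cT^\perp$. Fix $\x_1\in\Gamma$ and an orthonormal basis $(e_i)$ of $\cS$. Then
$$
\Delta v_{\bth}(\x_1)=y\,\phi(\x_1-\bth)-\int\phi(\x-\bth)\sum_i\Delta e_i(\x_1)\frac{e_i(\x,y)}{g_*(\x,y)}\,d\x .
$$
This is the convolution of $\phi$ with a nonzero point mass minus a function of polynomial growth. It is analytic in $\bth$. It is not identically zero, because convolution with $\phi$ is injective on tempered distributions. As $\Theta$ has interior points, some $v_0:=v_{\bth}\in\cT^\perp$ has $\Delta v_0(\x_1)\neq0$, and hence $\cR(v_0)>0$.

The functional $\langle v_0,\cdot\rangle_*=\E[\mathbb G(v_0)\mathbb G(\cdot)]$ belongs to the Cameron--Martin space of $\mathbb G$, and so to its support. For each $\epsilon>0$, with positive probability $\mathbb G$ is within $\epsilon$ of this functional in the dual norm. On that event, comparing the criterion at $V$ and at $v_0$ gives
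$$
\tfrac12\|V-v_0\|_*^2\le\epsilon\|V-v_0\|_\cH\le C\epsilon\,(1+\|V-v_0\|_*),
$$
where we used $\|\cdot\|_\cH\le C\|\cdot\|_*$ on $\mathcal C$. Bounded closed subsets of $\mathcal C$ are compact, so the two norms define the same topology on them. Thus, for small $\epsilon$, $V$ is so close to $v_0$ in $\cH$ that $\cR(V)>0$.
\end{proof}

\section{Conclusion}

Maximum likelihood MDA with too many subclasses estimates the true parameters efficiently and has the same limiting excess risk as the correctly specified method. The divergence of the likelihood with unbounded centres, which is a defect for testing, acts here as an implicit penalty of order $\log\log n$ on using a spare component where it would matter. A compactness constraint removes that penalty, and with it the efficiency.

The results have three limits. They are asymptotic for fixed $d$ and $k$, and because the mechanism works on the scale $\log\log n$, they say little about moderate samples. They hold at each fixed true distribution and not uniformly, so they do not conflict with the minimax lower bounds of Heinrich and Kahn (2018). Finally, they concern EM runs that come close to the global maximum, and leave open the exact risk at other local maxima.

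\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Assylbekov, Z., Legg, A., Pak, A. (2025). Learning overspecified Gaussian mixtures exponentially fast with the EM algorithm. arXiv:2506.11850.

Aza\"is, J.-M., Gassiat, \'E., Mercadier, C. (2006). Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. \emph{Bernoulli} 12.

Bentkus, V. (2005). A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49.

Bickel, P., Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In \emph{Statistics and Probability: A Raghu Raj Bahadur Festschrift}.

Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67.

Bolatov, A., Legg, A., Melnykov, I., Nurlanuly, A., Tezekbayev, M., Assylbekov, Z. (2025). Overspecified mixture discriminant analysis: exponential convergence, statistical guarantees, and remote sensing applications. arXiv:2510.27056.

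Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.} 23.

Dempster, A., Laird, N., Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M., Jordan, M., Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.} 48.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70.

Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. \emph{Ann. Eugenics} 7.

Hall, P., Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. \emph{J. Statist. Plann. Inference} 134.

Hartigan, J. (1985). A failure of likelihood asymptotics for normal mixtures. In \emph{Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer}, vol. 2.

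Hastie, T., Tibshirani, R. (1996). Discriminant analysis by Gaussian mixtures. \emph{J. R. Stat. Soc. B} 58.

Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46.

Ho, N., Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.} 44.

Ibragimov, I., Has'minskii, R. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A} 62.

Kim, J., Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.

Le, D., Pham, T., Rinaldo, A., Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

Legg, A., et al. (2025). Convergence of the EM algorithm in KL distance for overspecified Gaussian mixtures. \emph{Statistical Papers}.

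Liu, X., Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.} 31.

Liu, X., Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. \emph{J. Statist. Plann. Inference} 123.

Redner, R., Walker, H. (1984). Mixture densities, maximum likelihood and the EM algorithm. \emph{SIAM Review} 26.

Rousseau, J., Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73.

Setoudehtazang, F., McLachlan, G. (2026). Informative label missingness in multiclass classification: information geometry and excess risk. arXiv:2608.30561.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Xu, W., Fazel, M., Du, S. (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. \emph{NeurIPS} 37.
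\par}

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:resolution}}\label{app:resolution}

We use two classical theorems, both found in Bierstone and Milman (1988).

\emph{Hironaka's theorem.} Let $H\not\equiv0$ be real analytic on a connected open set $O\subset\R^p$. Then there are a real analytic manifold and a proper surjective analytic map $\gamma$ from it onto $O$ such that, in suitable coordinates centred at any point, $H\circ\gamma$ is a monomial times a nonvanishing analytic function.

\emph{\L ojasiewicz's inequality.} Let $H$ and $H'$ be analytic near a compact semialgebraic set, and suppose that $H'$ vanishes at every zero of $H$ in that set. Then $|H'|\le C|H|^c$ on the set.

\begin{proof}[Proof of Lemma~\ref{lem:resolution}]
The map $(\bth,\bS)\mapsto\phi_{\bS}(\cdot-\bth)$ has a local holomorphic extension, with values in the complexification of $\cH$, wherever $\bS^{-1}\succ\frac34\I$. So the map $F$ from the parameters to $v\in\cH$ is real analytic on a connected neighbourhood $O$ of the compact convex parameter set $P$ of $\cV_R$.

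Apply Hironaka's theorem to $H:=\|F\|_\cH^2$. Since $H\ge0$, in each coordinate system $H\circ\gamma(\zeta)=\zeta^{2\alpha}e(\zeta)$, with a multi-index $\alpha$ and $e>0$. For every $u\in\cH$, the analytic function $\langle F\circ\gamma,u\rangle_\cH$ is $O(|\zeta^\alpha|)$. Its Taylor series therefore contains only monomials divisible by $\zeta^\alpha$, and so does that of $F\circ\gamma$. Hence
$$\psi:=\frac{F\circ\gamma}{\zeta^\alpha\sqrt e}$$
is a convergent $\cH$-valued power series, of norm one for real $\zeta$. After rescaling the coordinates, it is holomorphic and bounded on $\mathbb D^p$. Finitely many of the real neighbourhoods $\{\|\zeta\|_\infty<\frac12\}$ cover the compact set $\gamma^{-1}(P)$. This proves part 1.

By part 1, the unit vectors of the cone lie in a compact subset of the unit sphere of $\cH$. This gives the first claim of part 2. The open sets $\{v:\int_{\|\x\|\le M}|v|>1/M\}$ increase with $M$ and cover the sphere, so one of them contains that compact subset. This gives the second claim.

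Distinct Gaussian densities are linearly independent, so $v=0$ forces $\bS=\I$. Part 3 follows from \L ojasiewicz's inequality with $H'=\operatorname{tr}[(\bS-\I)^2]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

\begin{proof}
Put $\Psi(z):=\lambda\re z+1-\lambda-|z|^\lambda$. With $z=1+(u/g_*)(\Z_1)$, the inequality $t\le e^{t-1}$ gives
$$
\E|L_n(u)|^\lambda=e^{-n\lambda\E(\re z-1)}\big(\E|z|^\lambda\big)^n\le e^{-n\E\Psi(z)} .
$$
Taking $a=(g/g_*)(\Z_1)$, we see that it suffices to prove
\begin{equation}
\Psi(z)\ge c\,q(|a-1|)-C\,q(|z-a|)\qquad\text{for all }z\in\mathbb C,\ a\ge0. \label{eq:psi}
\end{equation}
On $[0,\infty)$, the function $\Psi$ is strictly convex, has a nondegenerate minimum $0$ at $1$, and grows linearly. So $\Psi(t)\ge c_0q(|t-1|)$ there. Also,
$$
\Psi(z)=\Psi(|z|)-\lambda(|z|-\re z),\qquad |z|-\re z\le\min\Big(\frac{|z-t|^2}{2t},\ 2|z-t|\Big)\quad(t\ge0),
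$$
where the first entry of the minimum is omitted if $t=0$. Let $\epsilon:=\min(\frac12,\frac{c_0}{32})$.

Suppose that $|z-a|\ge\epsilon|a-1|$. Taking $t=1$ gives $\Psi(z)\ge-2q(|z-1|)$. Both $q(|z-1|)$ and $q(|a-1|)$ are at most $Cq(|z-a|)$, so \eqref{eq:psi} holds.

Suppose that $|z-a|<\epsilon|a-1|$. Then $\big||z|-1\big|\ge|a-1|/2$, so $\Psi(|z|)\ge\frac{c_0}4q(|a-1|)$. Take $t=a$, using the first entry of the minimum if $|a-1|\le\frac12$ and the second otherwise. This gives $|z|-\re z\le4\epsilon\,q(|a-1|)$. Hence $\Psi(z)\ge\frac{c_0}8q(|a-1|)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
\emph{Part 1.} We have $\Pr[\|\X\|>2r]\le n^{-2+o(1)}$, so all observations lie in $B(2r)$ with probability tending to one. The centres in \eqref{eq:em} are averages of observations, and $\bS'\preceq\frac1n\sum_i\X_i\X_i^\top$. For a unit vector $\bu$,
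$$
\bu^\top\bS'\bu\ge\frac1n\sum_i\min_j\big(\bu^\top(\X_i-\bth_j')\big)^2 .
$$
A union of $k$ slabs of half-width $1/(4k)$ has probability at most $\frac14$, and such unions form a VC class. With probability tending to one, none of them contains more than half of the sample. Then $\bS'\succeq\I/(32k^2)$.

An EM step does not decrease the likelihood, so the supremum over $\cG$ equals the maximum over the compact set $\Omega_n$. The M step has a unique solution, so a step that changes the parameters strictly increases the likelihood. Every MLE is therefore a fixed point.

\emph{Part 2.} Divide the parameter set of $\Omega_n$ into at most $n^C$ pieces of diameter at most $n^{-2}$. Let $\bar g$ be the pointwise supremum of the densities in one piece, and let $g^0$ be any member of that piece. Then $\|\bar g-g^0\|_1\le1/n$, so $e^{\Lambda_n(g)}\le eL_n(\bar g-g_*)$ on the piece. By Lemma~\ref{lem:moment} with $\lambda=\frac12$ and by \eqref{eq:rho}, the probability that $\Lambda_n\ge0$ somewhere on the piece is at most $C\exp(-cn\rho(g^0-g_*)^2)$. A union bound shows that, with probability tending to one,
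\begin{equation}
\rho(g-g_*)^2\le C(\log n)/n\qquad\text{for all }g\in\Omega_n\text{ with }\Lambda_n(g)\ge0. \label{eq:crude}
\end{equation}

The rest is deterministic. Let $g_n\in\Omega_n$ satisfy the inequality in \eqref{eq:crude}. Along a subsequence, the weights and the covariance converge, and each centre converges or tends to infinity. The pointwise limit of $g_n$ is the sum of the limits of the components with convergent centres. It equals $g_*$, because $\|g_n-g_*\|_1\to0$. By linear independence of distinct Gaussians, the covariance tends to $\I$ and the mixing measure tends to the true one. Since the sequence was arbitrary, this convergence is uniform. Lemma~\ref{lem:split} now applies, and Lemma~\ref{lem:resolution} part 3 gives $\|\bS-\I\|\le n^{-c}=o(r^{-2})$.
\end{proof}

The proof also works when $s=0$, and then shows that the oracle exists and is consistent.

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

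\begin{proof}
Fix a small $\epsilon>0$ and let $M:=\lfloor r^{(1-3\epsilon)d}\rfloor$. Choose $sM$ points in $B(r^{1-\epsilon})$ at distance at least $r^\epsilon$ from each other and from the origin. Assign a group of $M$ of them to each spare component. For such a point $\bth$, let $\varphi_{\bth}$ be $\phi(\x-\bth)$ carried by the label of its component, and put
$$
S_{\bth}:=\frac{\varphi_{\bth}/g_*-1}{\|\varphi_{\bth}\|_*}.
$$
These variables are centred under $g_*$. Since $g_*=\phi\,e^{O(1+\|\x\|)}$, Gaussian integration gives
$$\int\varphi_{\bth}^l\,g_*^{1-l}=\exp\big(\tfrac12l(l-1)\|\bth\|^2+O(1+\|\bth\|)\big)\qquad(l=2,4).$$
Hence $\|\varphi_{\bth}\|_*\ge\exp(cr^{2\epsilon})$ and $\E S_{\bth}^4\le n^{o(1)}$, uniformly in $\bth$.

As in Lemma~\ref{lem:single}, the density $\nu_{\bth}:=\varphi_{\bth}^2/(\|\varphi_{\bth}\|_*^2\,g_*)$ satisfies \eqref{eq:dom} and has mode $2\bth+O(1)$. Let $\bth\ne\bth'$. If the labels differ, then $\nu_{\bth}\nu_{\bth'}=0$. Otherwise split $\R^d$ along the bisector of the two modes and apply the Cauchy--Schwarz inequality on each side. In both cases $\int\sqrt{\nu_{\bth}\nu_{\bth'}}\le C\exp(-cr^{2\epsilon})$. Therefore, for all pairs,
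$$
\E S_{\bth}S_{\bth'}=\int\sqrt{\nu_{\bth}\nu_{\bth'}}-\frac1{\|\varphi_{\bth}\|_*\|\varphi_{\bth'}\|_*}=\ind\{\bth=\bth'\}+O\big(e^{-cr^{2\epsilon}}\big).
$$

For independent copies of a centred vector $\mathbf S\in\R^M$ with covariance $\mathbf V$, the normal approximation to the normalised sum has error at most $CM^{1/4}n^{-1/2}\E\|\mathbf V^{-1/2}\mathbf S\|^3$ on convex sets, with an absolute constant $C$ (Bentkus, 2005). For the vector of the $S_{\bth}$ in one group, this bound is $n^{-1/2+o(1)}$. Also, $\mathcal N(\mathbf 0,\mathbf V)$ is within $o(1)$ of $\mathcal N(\mathbf 0,\I)$ in total variation. With $t:=\sqrt{2(1-\epsilon)\log M}$, we obtain
$$
\Pr\Big[n^{-1/2}\sum_iS_{\bth}(\Z_i)\le t\ \text{ for all $\bth$ in the group}\Big]=\Phi(t)^M+o(1)\to0 .
$$
So, with probability tending to one, the group of each spare component $j$ contains a point $\bth_j$ whose normalised sum exceeds $t$. By Chebyshev's inequality and a union bound, $\frac1n\sum_i(S_{\bth}S_{\bth'})(\Z_i)=\ind\{\bth=\bth'\}+o_P(1)$ uniformly over all pairs.

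Put $\xi:=tn^{-1/2}\sum_{j>k_*}S_{\bth_j}$. Then $g:=g_*(1+\xi)$ belongs to $\cG$, with spare weights $t/(\sqrt n\|\varphi_{\bth_j}\|_*)=o(1)$. In particular $\xi\ge-o(1)$ everywhere, so $\log(1+\xi)\ge\xi-(\frac12+o(1))\xi^2$. It follows that
$$
\Lambda_n(g)\ge st^2-\big(\tfrac12+o_P(1)\big)st^2=(1-o_P(1))(1-\epsilon)(1-3\epsilon)\,sd\log r .
$$
Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{The transversality condition}\label{app:T}

The gradient $\nabla\ell(\x)$ is the posterior mean of the subclass centre given $(\x,+1)$, minus the posterior mean given $(\x,-1)$. If the centres of the two classes have disjoint convex hulls, its norm is bounded below, and \eqref{eq:T} holds.

Now let the centres be in general position, meaning that any $d+1$ or fewer of them are affinely independent. Changing $\Pr[Y=+1]$, with the class-conditional distributions fixed, adds a constant to $\ell$. By Sard's theorem, $0$ is a regular value of $\ell$ for almost every choice. Fix such a choice, and suppose that $\ell(\x_m)\to0$ and $\nabla\ell(\x_m)\to\mathbf 0$. Then $\|\x_m\|\to\infty$. Along a subsequence, $\x_m/\|\x_m\|\to\bu$ and the posterior weights converge.

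Within each class, the limiting weights are carried by the centres that maximise $\bu^\top\ba_j$. By \eqref{eq:tropical}, the maxima for the two classes are equal. Thus $\nabla\ell(\x_m)\to\mathbf 0$ yields an affine dependence among centres lying in one hyperplane. By general position, a hyperplane contains at most $d$ centres, and these are affinely independent. This contradiction proves \eqref{eq:T}.

\end{document}
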